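# Safe Density Control with Iterated-Logarithmic Leader Mass on Acyclic Interaction Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order mean-field control barrier functions protect a non-actuated population as long as their constraint can be met. We determine, up to a power, how much actuated mass is needed for some control to maintain safety forever. We consider diffusing populations of fixed mean density on a two-dimensional torus of side $2\Lambda$, coupled by exponentially decaying repulsion along a fixed acyclic graph whose only source is the leader population. The dangerous regions occupy a fixed fraction of the domain and leave a clearing of sufficient fixed size, and the uniform follower density is unsafe. Let $h$ be the length of the *longest* path from leaders to followers. For large $\Lambda$, the least leader mass for which some trajectory keeps these two populations safe forever lies between $c(\log^{(h)}\Lambda)^{1/14}$ and $C\log^{(h)}\Lambda$, where $\log^{(h)}$ is the $h$-fold logarithm. The lower bound holds for every leader motion and every initial state. The upper bound is achieved by one periodic motion of bounded speed, whose safe orbit attracts all initial densities. Leaders that come to rest need mass at least of order $\Lambda^2$.

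## 1. Introduction

In leader-follower density control, a few actuated agents shape a large population by repelling it. A basic design question is how many leaders are needed. Maffettone et al. (2025) derive feasibility conditions on the leader mass that sustains a prescribed stationary follower profile. Lama and di Bernardo (2024) find, for a particular herding rule, that the number of herders grows as a sublinear power of the number of targets.

Mean-field control barrier functions (MF-CBFs) add safety constraints to such models (Fung and Nurbekyan, 2025). Higher-order versions are due to Nurbekyan and Fung (2026), who leave global feasibility open, and to Tomaselli and di Bernardo (2026), whose work is our starting point. The latter study populations linked by a directed graph. They show that, under a nondegeneracy condition, the relative degree of a safety functional is one plus the length of the shortest path from the actuated population. They also characterize when the leader and follower constraints are compatible at a given state. Their invariance result assumes that the constraints can be met for all time. This is possible only if the safe set contains an entire forward trajectory.

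We study when it does, for short-range repulsion along a fixed acyclic graph in a large planar domain.

First, we bound how much a localized, time-dependent drift can compress a diffusing population, uniformly in time and in the size of the domain (Theorem 5). Related estimates assume a divergence-free drift (Qian and Xi, 2017; Albritton and Dong, 2021) or domination by a time-independent function (Krylov, 2020). Neither assumption covers moving leaders.

Second, we show that below the mass $c(\log^{(h)}\Lambda)^{1/14}$ the followers become almost uniform, whatever the leaders do (Theorem 6). If the uniform density is unsafe, no barrier condition of any order can then be enforced forever.

Third, we construct a periodic motion with which the mass $C\log^{(h)}\Lambda$ eventually gathers almost all followers in a fixed ball (Theorem 10). The leaders pump the next population into clusters exponentially heavier than themselves. Those clusters move so as to pump the following population, and so on. The pump draws on Brownian ratchets (Reimann, 2002) and on herding by caging (Varava et al., 2017).

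Finally, we combine these results into two-sided bounds on the critical mass (Corollary 11). The shortest path sets the relative degree, whereas the longest path sets the required mass. Each additional link on the longest path replaces that mass by its logarithm, up to a power.

## 2. Mathematical preliminaries

Let $\Omega=[-\Lambda,\Lambda]^2$, $\Lambda\ge2$, be the flat torus, with distance $|x-y|$, balls $B(x,r)$ and $B_r=B(0,r)$, and Lebesgue norms $\|\cdot\|_p$. We write $\log^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, equal to the identity when $j=0$. Positive constants $c,C$ may change from line to line. They never depend on $\Lambda$ or on the leader mass.

For a bounded drift $b$, continuous in $t$ and smooth in $x$, the equation
$$\partial_t\rho+\nabla\cdot(\rho b)=D\Delta\rho \tag{1}$$
governs the law of the diffusion $X$ with generator $D\Delta+b\cdot\nabla$. We write $\mathbb P_{t,x}$ and $\mathbb E_{t,x}$ when $X_t=x$.

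The heat kernel $P_t$ of $\Omega$ satisfies
$$\|P_t-|\Omega|^{-1}\|_\infty\le \frac Ct e^{-ct/\Lambda^2},\quad \|\nabla P_t\|_1\le \frac C{\sqrt t}e^{-ct/\Lambda^2},\quad |\nabla^2P_t(x)|\le \frac{C}{(t+|x|^2)^{2}}. \tag{2}$$
Solutions of (1) obey Duhamel's formula
$$\rho(t)=P_{D(t-t_0)}*\rho(t_0)-\int_0^{t-t_0}\nabla P_{Ds}*(\rho b)(t-s)\,ds. \tag{3}$$

We use three classical tools.

*Change of measure.* Let $\mathbb P,\mathbb Q$ be the laws on $[0,t]$ of diffusions with the same initial law, the same $D$, and bounded measurable drifts $b,b'$. Girsanov's theorem and the entropy inequality give, for every event $A$ with $\mathbb Q(A)>0$,
$$-\log\mathbb P(A)\le\frac1{\mathbb Q(A)}\Big(\log2+\frac1{4D}\,\mathbb E^{\mathbb Q}\!\int_0^t|b-b'|^2(s,X_s)\,ds\Big). \tag{4}$$
If $A$ requires the path to stay in a given set, we may first replace $b$ by zero outside that set.

*Trudinger's inequality* (Trudinger, 1967). If $\psi$ has mean $\psi_Q$ on a square $Q$, then
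$$\frac1{|Q|}\int_Qe^{4(\psi-\psi_Q)}\le C\exp\big(C\|\nabla\psi\|_{L^2(Q)}^2\big). \tag{5}$$

*Harnack's inequality* (Aronson and Serrin, 1967). Let $\rho\ge0$ solve (1) on $(0,4r^2)\times B(x,2r)$, with $r|b|\le C_0$ there. Then its supremum on $(r^2,2r^2)\times B(x,r)$ is at most $C(C_0,D)$ times its infimum on $(3r^2,4r^2)\times B(x,r)$.

## 3. Mathematical modeling and problem statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed acyclic graph with a leader node $L$ and a follower node $F\neq L$. Every node is assumed to lie on a path from $L$ to $F$, and the other nodes are called *relays*. The *depth* of a node is the length of the longest path from $L$ to it. Let $h\ge1$ be the depth of $F$.

The dynamics are
$$\partial_t\rho_L+\nabla\cdot(\rho_L\mathbf u)=0,$$
$$\partial_t\rho_i+\nabla\cdot(\rho_iv_i)=D_i\Delta\rho_i,\qquad v_i=\sum_{(i',i)\in\mathcal E}w_{i'i}\;g*\rho_{i'}\qquad(i\ne L), \tag{6}$$
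with fixed $D_i>0$ and $w_{i'i}>0$. Here $g=-\nabla G$, where $G$ is the periodization of $\exp(-\sqrt{|x|^2+\eta^2})$ and $\eta>0$ is fixed. This is the repulsive kernel of Tomaselli and di Bernardo (2026), with its range as the unit of length. The graph $L\to F$ gives their leader-follower equations.

Every non-actuated population has mean density one; other fixed densities can be absorbed in the weights. The leaders have total mass $M$. A *leader motion* is any weakly continuous curve of nonnegative measures of mass $M$. This includes densities and finitely many agents, under open-loop or feedback control.

From (2) we obtain
$$|g*\nabla P_t(x)|=|G*\nabla^2P_t(x)|\le C(1+t+|x|^2)^{-2}, \tag{7}$$
where for $t\le1$ the derivatives are placed on $G$.

**Lemma 1 (Long-time behavior).** *If the leader motion is $T$-periodic, then (6) has a unique $T$-periodic solution, which attracts every solution in $L^1$. If $\rho_L(t)$ converges weakly, every solution converges to the equilibrium associated with the limit.*

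*Proof.* We argue by induction on depth. For a periodic or constant drift, the transition density over one period is bounded below by a positive number. By Doeblin's argument, the period map is a strict $L^1$ contraction on densities of given mass. By (3), a drift perturbation that tends uniformly to zero changes this map by an amount that tends to zero, so the limit is unchanged. ∎

### 3.1 Problem statement

Let $\phi\ge0$ be the kernel-smoothed density of the dangerous regions, normalized to have mean one. For $i\in\{L,F\}$, the safety functional is
$$\mathcal H_i(\rho_i)=\varepsilon_i-\frac{\int\phi\rho_i}{\int\rho_i}.$$
The function $\phi$ may depend on $\Lambda$. We make two assumptions.

- **(A1)** We have $\phi\le\Phi$, $0<\varepsilon_F<1$ and $\varepsilon_L>0$, with $\Phi,\varepsilon_F,\varepsilon_L$ fixed. Thus the danger is spread over a fixed fraction of $\Omega$, and the uniform follower density is unsafe.
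- **(A2)** There is a clearing: $\phi\le\frac12\min(\varepsilon_L,\varepsilon_F)$ on $B_{R_*}$. The radius $R_*$ is given by Theorem 10 and does not depend on $\Lambda$.

The *critical mass* $M^*(\Lambda)$ is the infimum of the masses $M$ for which some initial state and some control with $|\mathbf u|\le u_{\max}$ give $\mathcal H_L\ge0$ and $\mathcal H_F\ge0$ for all $t\ge0$. The speed limit $u_{\max}\in(0,\infty]$ is fixed. The relays carry no safety constraint.

## 4. Density bounds under localized drift

In this section $D=1$, all constants are absolute, and for some $K\ge2$,
$$\|b(t)\|_{4/3}\le K,\qquad \|b(t)\|_\infty\le K\qquad\text{for all }t. \tag{8}$$
In particular $\|b(t)\|_2\le K$. The first lemma uses a logarithmic functional in the manner of Nash (1958).

**Lemma 2 (Spreading).** *Let $p_s$ be the density of $X$ at time $s$ after any starting point and time, and let $0<\theta\le\Lambda^2$. Then $\|p_s\|_2\le e^{CK^2}\theta^{-1/2}$ for a set of $s\in(0,\theta]$ of measure at least $\theta/2$.*

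*Proof.* Put $\psi=\log(1+\theta p_s)$, so that $0\le\int\psi\le\theta$. Integration by parts gives
$$\frac d{ds}\int\psi=\int|\nabla\psi|^2-\int\frac{\theta p_s}{1+\theta p_s}\,b\cdot\nabla\psi\ \ge\ \tfrac12\|\nabla\psi\|_2^2-\tfrac12K^2 .$$
Hence $\|\nabla\psi\|_2^2\le 2K^2+4$ for at least half of the times. Fix such a time.

Tile $\Omega$ by squares $Q$ with side in $[\sqrt\theta,2\sqrt\theta]$. Their means satisfy $\sum_Q\psi_Q\le1$. Since $\theta p_s\le\psi e^\psi$, the Sobolev–Poincaré inequality and (5) give
$$\int_Q(\theta p_s)^2\le\Big(\int_Q\psi^4\Big)^{1/2}\Big(\int_Qe^{4\psi}\Big)^{1/2}\le e^{CK^2}\theta\,\big(\psi_Q^2+\|\nabla\psi\|^2_{L^2(Q)}\big).$$
Summing over $Q$ proves the claim. ∎

The next lemma shows that the drift cannot carry a particle much beyond the diffusive scale. Along a long trip there would be too many chances to leave the particle behind.

**Lemma 3 (Displacement).** *For every $(t,x)$ and $0<\theta\le\Lambda^2$,*
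$$\mathbb E_{t,x}\max_{s\le\theta}|X_{t+s}-x|\le e^{CK^4}\sqrt\theta .$$

*Proof.* Call $\Gamma$ *admissible* if, for every start and every $\theta\le\Lambda^2$, distance $\Gamma\sqrt\theta$ is reached within time $\theta$ with probability at most $1/2$. By the strong Markov property, distance $n\Gamma\sqrt\theta$ is then reached with probability at most $2^{-n}$. The expectation in the statement is therefore at most $2\Gamma\sqrt\theta$. Some $\Gamma$ is admissible because $b$ is bounded.

Let $k$ be the least power of two above $e^{C_1K^4}$, with $C_1$ large. It suffices to show that if $\Gamma\ge6k$ is admissible, then so is $\Gamma/2$.

Fix $\theta$ and a start $(0,x_0)$, and set
$$\ell=\frac{\Gamma\sqrt\theta}{2k}\ge3\sqrt\theta,\qquad Z(x)=\Big\lfloor\frac{|x-x_0|}{\ell}\Big\rfloor,\qquad Z_t=Z(X_t),\qquad\lambda=10\log_2k .$$
We must show that $Z_t$ reaches $k$ by time $\theta$ with probability at most $1/2$. For an interval $U$ of integers, let $U^+$ be $U$ enlarged by one integer on each side, and define
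$$\pi_U(t,x;\tau)=\mathbb P_{t,x}\big(Z_s\in U\text{ for all }s\in[t,t+\tau]\big),\qquad \beta_U(s)=\int_{\{Z\in U^+\}}|b(s)|^2 .$$

*Step 1: from a short stay to a long one.* We claim that if $\tau\le\theta$ and $\pi_U(t,x;\tau)\ge\frac12$, then
$$-\log\pi_{U^+}(t,x;\theta)\le CK^4+C\int_t^{t+\theta}\frac{\beta_U(s)}{\tau+s-t}\,ds. \tag{9}$$

By Lemma 2, at some $t'\in(t,t+\tau]$ the density of $X_{t'}$ has $L^2$ norm at most $e^{CK^2}\tau^{-1/2}$. Conditioning on $Z\in U$ during $[t,t']$ at most doubles this bound. Start a driftless diffusion at time $t'$ from the conditioned law.

By Doob's inequality, it moves less than $\ell$ during time $\theta$ with probability at least $1/2$. In that case it stays in $\{Z\in U^+\}$. Its density at time $t'+\sigma$, for $\sigma\le\theta$, is at most
$$C\min\{\sigma^{-1},\,e^{CK^2}(\sigma\tau)^{-1/2}\}.$$
Now apply (4) with $b'=0$. The times $\sigma\le\tau$ contribute $CK^4$, and the times $\sigma>\tau$ contribute the integral in (9).

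*Step 2: three likely events.* Let $2^J=k^2$. Consider the closed dyadic subintervals $I$ of $[0,\theta]$ of generations $0,\dots,J$. Each range $U(I)=\{Z_t:t\in I\}$ is an interval of integers. Let $\mathcal T$ be the set of multiples of $\theta/(\lambda k^2)$ in $[0,\theta]$.

A *window* is an integer interval $W=[l2^p,(l+2)2^p)$ with $l\in\mathbb Z$ and $0\le p\le\lambda$. Call it *sticky* if, for some $t\in\mathcal T$,
$$\pi_W(t,X_t;\theta)\ge\pi_*:=\exp(-C_2K^4-C_2K^2\log\lambda).$$
The constant $C_2$ is fixed in Step 3, independently of $C_1$. With probability at least $1/2$, the following all hold.

- **(a)** Every $I$ of generation $J$ has $\#U(I)\le5\lambda$.
- **(b)** Every $I$ contains a time $t_I\in\mathcal T$ with $\pi_{U(I)}(t_I,X_{t_I};|I|/\lambda)\ge\frac12$.
- **(c)** At most $8(\lambda+1)/\pi_*$ windows are sticky.

For (a), note that $\Gamma\sqrt{|I|}=2\ell$ in generation $J$. So (a) fails with probability at most $k^22^{-\lambda}=k^{-8}$. On (a) we have $Z\le5\lambda k^2$ throughout $[0,\theta]$.

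For (b), fix $I$ and $U$, and cut $I$ into $\lambda$ equal parts. Consider the event that $Z$ stays in $U$ on $I$, although $\pi_U(t,X_t;|I|/\lambda)<\frac12$ at the beginning of each part. By the Markov property its probability is at most $2^{-\lambda}=k^{-10}$. On (a), only $C\lambda^2k^6$ pairs $(I,U)$ are relevant, so a union bound applies.

For (c), stop at the first time in $\mathcal T$ that makes $W$ sticky. This gives $\mathbb P(W\text{ sticky})\le\mathbb P(Z_\theta\in W)/\pi_*$. Each integer lies in $2(\lambda+1)$ windows. By Markov's inequality, (c) fails with probability at most $1/4$.

*Step 3: these events prevent $Z$ from reaching $k$.* Suppose that they hold and that $Z$ reaches $k$. Put $\mathcal I_0=\{[0,\theta]\}$. Among the halves of the members of $\mathcal I_j$, choose a minimal family $\mathcal I_{j+1}$ whose ranges cover $\{0,\dots,k\}$. By minimality, each integer lies in at most two ranges $U(I)$ with $I\in\mathcal I_j$. It therefore lies in at most six enlarged ranges.

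Let $n_j=\#\mathcal I_j$. By (a), $n_J\ge k/(5\lambda)$. Choose $j\le J$ maximizing $2^{-j/4}n_j$. Then
$$n_j\ge\frac{\sqrt k}{5\lambda},\qquad\sum_{j'\le j}n_{j'}\le7n_j .$$

Put $\tau=2^{-j}\theta/\lambda$, and let $d(s)$ be the distance from $s$ to $\{t_I:I\in\mathcal I_j\}$. For $j'\le j$, these times lie in members of $\mathcal I_{j'}$. Hence $\{d\le2^{-j'}\theta\}$ has measure at most $3n_{j'}2^{-j'}\theta$, and
$$\int_0^{2\theta}\frac{ds}{\tau+d(s)}\le2n_j\log(1+\lambda)+6\sum_{j'<j}n_{j'}+2\le Cn_j\log\lambda .$$

Sum (9) over $I\in\mathcal I_j$, using (b) and $\sum_I\beta_{U(I)}\le6K^2$. The average of $-\log\pi_{U(I)^+}(t_I,X_{t_I};\theta)$ is at most $CK^4+CK^2\log\lambda$. For a suitable $C_2$, at least half of these probabilities are therefore at least $\pi_*$.

Each corresponding $U(I)^+$ lies in a window at most four times as long, and this window is sticky. By the overlap bound, one window is assigned to at most $24$ intervals. So (c) gives
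$$\frac{\sqrt k}{240\lambda}\le8(\lambda+1)\exp(C_2K^4+C_2K^2\log\lambda).$$
This is false when $C_1$ is large. ∎

We next consider the dual equation
$$\partial_sf=\Delta f+b\cdot\nabla f. \tag{10}$$
Its solutions obey the maximum principle. They also satisfy $f(s,x)=\int f(s-\sigma)\,p_\sigma$, where $p_\sigma$ is the density of a diffusion started at $x$ with the time-reversed drift. That drift also satisfies (8). The following argument is a Fourier version of hole filling (Widman, 1971).

**Lemma 4 (Decay of the drift term).** *Let $f$ solve (10) on $[0,S]$, where $1\le S\le\Lambda^2$, with $\|f(0)\|_\infty\le1$ and $\|\nabla f(0)\|_2\le1$. Then, with $\alpha=cK^{-10}$,*
$$\int_0^S\|b\cdot\nabla f\|_1\,ds\le CK^2S^{1-\alpha/2}.$$

*Proof.* Testing (10) with $f-f(0)$ gives
$$\|f(s)-f(0)\|_2^2+\int_0^s\|\nabla f\|_2^2\le(1+2K)^2s. \tag{11}$$
Write $[\varphi]=(S^{-1}\int_0^S\varphi^2)^{1/2}$ for functions of time, and put $\omega(s)=\|b\cdot\nabla f(s)\|_1$. Let $\Pi_r$ be the projection onto Fourier modes $|\xi|\le1/r$. Set
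$$f^r=f-\Pi_rf,\qquad E(r)=\big[\|\nabla f^r\|_2\big]\le CK .$$
Choose $r\in\{1,2,4,\dots\}$ maximizing $r^{-\alpha}E(r)$, and write $E=E(r)$. Then $E(R)\le(R/r)^\alpha E$ for every dyadic $R\ge1$.

There are at most $C\Lambda^2/R^2$ nonzero modes with $|\xi|\le1/R$. A function made of these modes satisfies $\|\cdot\|_\infty\le CR^{-1}\|\cdot\|_2$ and $\|\cdot\|_4\le CR^{-1/2}\|\cdot\|_2$. Summing over dyadic shells yields
$$R^{1/2}\big[\|\nabla\Pi_Rf\|_4\big]+R\big[\|\nabla\Pi_Rf\|_\infty\big]+R^2\big[\|\Delta\Pi_Rf\|_\infty\big]\le C(R/r)^\alpha E. \tag{12}$$
Since $\omega\le K\|\nabla f^1\|_2+K\|\nabla\Pi_1f\|_4$, it follows that
$$[\omega]\le CKr^{-\alpha}E. \tag{13}$$

Let $N$ be the least power of two above $e^{C_3K^4}$. We choose $C_3$ large and then the constant in $\alpha$ small, so that in particular $\alpha\log N\le1$. We claim that
$$E\le CKNr/\sqrt S. \tag{14}$$
This is clear if $Nr>\sqrt S$. Otherwise put $R=Nr\le\Lambda$ and $\Theta=Nr^2\le S$, and let $f_{\rm mid}=(\Pi_r-\Pi_R)f$. The Cauchy–Schwarz inequality in Fourier space and orthogonality give
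$$\big[\|f_{\rm mid}\|_\infty\big]\le C\sqrt{\log N}\,\big(E(R)^2-E^2\big)^{1/2}\le C\sqrt\alpha\,(\log N)\,E .$$

Take $s\ge\Theta$ and $0<\sigma\le\Theta$. Insert $f=f^r+f_{\rm mid}+\Pi_Rf$ on both sides of $f(s,x)=\int f(s-\sigma)p_\sigma$. By Lemma 3,
$$\begin{aligned}|f^r(s,x)|\le{}&r\|\nabla f^r(s-\sigma)\|_2\,\|p_\sigma\|_2+\|f_{\rm mid}(s-\sigma)\|_\infty+\|f_{\rm mid}(s)\|_\infty\\&+e^{CK^4}\sqrt\Theta\,\|\nabla\Pi_Rf(s-\sigma)\|_\infty+\int_{s-\Theta}^s\big(\|\Delta\Pi_Rf\|_\infty+CR^{-2}\omega\big).\end{aligned}$$
The last term bounds the change of $\Pi_Rf(\cdot,x)$ in time, because the kernel of $\Pi_R$ is bounded by $CR^{-2}$.

Average over the times $\sigma$ supplied by Lemma 2, and insert its bound on $\|p_\sigma\|_2$. The remaining average is at most twice the average over $[0,\Theta]$, which does not depend on $x$. With (12) and (13), we obtain
$$\big[1_{s\ge\Theta}\|f^r\|_\infty\big]\le\zeta E,\qquad\zeta=e^{CK^4}N^{-1/2}+C\sqrt\alpha\log N .$$

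Now test (10) with $f^r$ on $[\Theta,S]$. Use (11) on $[0,\Theta]$, and note that it also gives $\|f^r(\Theta)\|_2\le CK\sqrt\Theta$. The result is
$$E^2\le CK^2\Theta/S+[\omega]\,\zeta E\le CK^2\Theta/S+CK\zeta E^2 .$$
Our choices of $N$ and $\alpha$ make $CK\zeta\le\frac12$, which proves (14).

Finally, $E\le CK\min\{1,Nr/\sqrt S\}\le CK(Nr/\sqrt S)^\alpha$. Then (13) gives $[\omega]\le CK^2S^{-\alpha/2}$. ∎

**Theorem 5 (Uniform compression bound).** *Under (8), every nonnegative solution of (1) with $D=1$ satisfies*
$$\|\rho(t)\|_\infty\le e^{CK^{14}}\|\rho(0)\|_\infty\quad(t\ge0),\qquad\|\rho(t)\|_\infty\le e^{CK^{14}}\,\frac{\|\rho(0)\|_1}{|\Omega|}\quad(t\ge\Lambda^2).$$

*Proof.* By duality it suffices to bound $\|f(t)\|_1$ and $\|f(t)\|_\infty$ in terms of $\|f(0)\|_1$, for smooth nonnegative solutions of (10). Let $m(S)=\sup_{s\le S}\|f(s)\|_1$, and let $H(s)=\|f(s)\|_\infty$, which is nonincreasing.

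For $s\le\Lambda^2$, Lemma 2 with $\theta=s/2$ gives
$$H(s)\le e^{CK^2}s^{-1/2}\big(m(s)H(s/2)\big)^{1/2}.$$
Multiply by $s$, take the supremum over $s\le S$, and absorb the square root. This gives
$$H(S)\le e^{CK^2}m(S)/S\qquad(S\le\Lambda^2). \tag{15}$$

Next integrate $\frac d{ds}\|f\|_2^2\le-\|\nabla f\|_2^2+K^2H^2$ over $[S/2,S]$. By (15), some $s_0\in[S/2,S]$ satisfies
$$\|f(s_0)\|_\infty+\|\nabla f(s_0)\|_2\le e^{CK^2}m(S)/S.$$
Since $\frac d{ds}\|f\|_1=\int b\cdot\nabla f$, Lemma 4 applied from $s_0$ gives
$$m(2S)\le\big(1+e^{CK^2}S^{-\alpha/2}\big)\,m(S)\qquad(1\le S\le\Lambda^2/2).$$
The product of these factors over $S=1,2,4,\dots$ is at most $\exp(CK^4/\alpha)\le e^{CK^{14}}$.

By (3), the supremum of a solution of (1) at most doubles in time $c/K^2$. Duality then gives $m(1)\le e^{CK^2}m(0)$.

Let $S_1$ be the largest power of two not exceeding $\Lambda^2$. We have shown that $m(S_1)\le e^{CK^{14}}m(0)$. For $t\ge S_1$, (15) gives
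$$\|f(t)\|_1\le|\Omega|H(t)\le|\Omega|H(S_1)\le e^{CK^{14}}m(0).$$
Both claims follow. ∎

## 5. Necessary leader mass in interconnected mean-field systems

From now on, constants may depend on $\mathcal G$, the weights, the diffusivities and $\eta$.

**Theorem 6 (Loss of control authority).** *Let $\Lambda$ be large and $M\le c(\log^{(h)}\Lambda)^{1/14}$. For every leader motion and all initial densities,*
$$\|\rho_F(t)-1\|_1\le\Lambda^{-1/4}|\Omega|\qquad\text{for }t\ge C\Lambda^2\log\Lambda .$$

*Proof.* Fix exponents $1=q_1<\dots<q_{h+1}=4/3$. For the moment let $M$ be arbitrary, and put
$$K_1=C(1+M),\qquad K_{j+1}=\exp(CK_j^{14}).$$
We show by induction that, for a node $i$ of depth $j\ge1$ and $t\ge C_j\Lambda^2\log\Lambda$,
$$\|v_i(t)\|_{q_j}+\|v_i(t)\|_\infty\le K_j. \tag{16}$$
For $j=1$ this is Young's inequality.

Assume (16). After rescaling time by $D_i$, Theorem 5 gives $\|\rho_i\|_\infty\le e^{CK_j^{14}}$ after a further time $C\Lambda^2$. Apply (3) from that moment. After another $C\Lambda^2\log\Lambda$, its first term differs from $1$ by at most $\Lambda^{-2}$. Recall also that $g*1=0$.

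By (7), $\|g*\nabla P_s\|_p\le C(1+s)^{-2+1/p}$, which is integrable in $s$ for every $p>1$. Young's inequality with $1+1/q_{j+1}=1/p+1/q_j$ therefore gives
$$\|g*\rho_i\|_{q_{j+1}}+\|g*\rho_i\|_\infty\le CK_je^{CK_j^{14}}.$$
Summing over the parents of a node of depth $j+1$ proves (16) at that depth. Parents of smaller depth are covered by interpolation.

The induction also shows that a node of depth $j$ satisfies, for large $t$,
$$\|\rho_i(t)\|_\infty\le K_{j+1}\le\exp^{(j)}\big(C(1+M)^{14}\big). \tag{17}$$

For $i=F$, Hölder's inequality gives $\|\rho_Fv_F\|_1\le C\Lambda^{1/2}K_{h+1}$. Since $\int_0^\infty\|\nabla P_s\|_1ds\le C\Lambda$, formula (3) yields
$$\|\rho_F-1\|_1\le C\Lambda^{3/2}K_{h+1}.$$
Under the hypothesis on $M$, (17) gives $K_{h+1}\le\exp^{(h)}(\frac15\log^{(h)}\Lambda)\le\Lambda^{1/5}$, and the claim follows. ∎

Leaders that settle to a stationary profile are much less effective.

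**Proposition 7 (Leaders that come to rest).** *If $\rho_L(t)$ converges weakly, then $\lim_{t\to\infty}\|\rho_F(t)-1\|_1\le CM$.*

*Proof.* By Lemma 1, $\rho_i$ converges to the equilibrium proportional to $e^{-V_i}$, where $V_i=D_i^{-1}\sum w_{i'i}G*\rho_{i'}\ge0$. Let $c_i=D_i^{-1}\|G\|_1\sum_{i'\ne L}w_{i'i}$.

Suppose that the non-actuated parents of $i$ satisfy $\|\rho_{i'}-1\|_1\le CM$. Then
$$\|e^{-V_i}-e^{-c_i}\|_1\le\|V_i-c_i\|_1\le CM.$$
After normalization, $\|\rho_i-1\|_1\le2e^{c_i}CM$. The claim follows by induction on depth. ∎

## 6. A periodic formation that sustains safety

### 6.1 The pump

The basic motion holds agents in one rectangle. A second rectangle fetches new agents and merges with the first.

**Lemma 8 (Pump).** *For each $k\ge8$ there exist $\gamma\in(0,1)$, smooth paths $y_1,\dots,y_k:\mathbb R\to B_{60}\subset\mathbb R^2$, and axis-parallel rectangles $Q_t,Q_t'\subset B_{60}$ for $t\in[0,1]$, with sides at least $1$, such that the following hold. Write $Y(t)=\{y_1(t),\dots,y_k(t)\}$.*

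- **(P1)** *$y_l(t+1)=y_{l+1}(t)$, with indices modulo $k$, and $|y_l-y_{l'}|\ge\gamma$ for $l\ne l'$.*
- **(P2)** *$Q_0=Q_1=Q_1'=[-\frac12,\frac12]^2$ and $Q_0'=Q_0+(40,0)$. The sides move linearly during each of finitely many stages. Between stages, a rectangle can only be replaced by one containing it.*
- **(P3)** *Let $x$ be within $\gamma$ of a side of $Q_t$ or $Q'_t$ with outer normal $\mathbf n$. Every $y\in Y(t)$ with $|x-y|\le\operatorname{dist}(x,Y(t))+\gamma$ satisfies $(y-x)\cdot\mathbf n\ge\gamma$.*
- **(P4)** *$\operatorname{dist}(\cdot,Y(t))\le3$ on $Q_t$, and $\operatorname{dist}(\cdot,Y(0))\ge9$ on $[40,\infty)\times\{0\}$.*

*Proof.* At first we allow points to coincide. Start with four vertical pairs
$$\mathsf A=(-1,\pm1),\quad\mathsf B=(1,\pm1),\quad\mathsf C=(30,\pm10),\quad\mathsf D=(50,\pm10),$$
and put the remaining points at $(-20,0)$. Perform the following stages. Anything not mentioned stays fixed.

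1. Move $\mathsf C,\mathsf D$ through the points $(40\pm\sigma,\pm\sigma)$, with $\sigma$ decreasing from $10$ to $1$.
2. Translate $\mathsf C$, $\mathsf D$ and $Q'$ to the left until $\mathsf C=\mathsf B$.
3. Replace both rectangles by $[-\frac12,\frac52]\times[-\frac12,\frac12]$. Move $\mathsf B,\mathsf C$ vertically to $(1,\pm10)$.
4. Translate $\mathsf D$ and the right side of the rectangle two units to the left.
5. Move $\mathsf B,\mathsf C$ horizontally to $(30,\pm10)$ and $(50,\pm10)$. The initial configuration is now restored, up to labels.
6. Permute the points so that $y_l(1)=y_{l+1}(0)$.

In stage 6, two points outside $B_3$ can trade places along paths outside $B_3$. Such a point can also trade places with a corner point $(\pm1,\pm1)$. It approaches the corner along the outer diagonal, and the former occupant then retraces its path. These exchanges generate all permutations, and the corners stay occupied.

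At all times, every point $y\in Y(t)$ nearest to a point $x$ of a side satisfies $(y-x)\cdot\mathbf n>0$. On horizontal sides in stages 1–5, this holds because the pairs are symmetric and have half-height at least $1$. On vertical sides, the nearest pair lies beyond the side. In stage 6, the nearest points are corners on the correct side.

Compactness gives (P3) for some $\gamma$, and (P4) holds with strict inequalities. These properties survive a small uniform perturbation of the closed curve $y_1$, which has period $k$ and determines all the paths. A generic smooth perturbation has no collisions, because a collision imposes two equations on the single variable $t$. Decreasing $\gamma$ gives (P1). ∎

### 6.2 Nested pumps

Choose distinct primes $k_1,\dots,k_h\ge11$. Let $y^{(n)}_l$ be the paths of Lemma 8 for $k=k_n$, with a common $\gamma$. For a scale factor $a$ and a period $T$, define
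$$Y_j(t)=\Big\{\sum_{n=j+1}^ha^n\,y^{(n)}_{l_n}(t/T)\ :\ l_n\in\mathbb Z_{k_n}\Big\},\qquad Y_h=\{0\}.$$
Thus $Y_{j-1}$ consists of one pump of scale $a^j$ around each point of $Y_j$.

For large $a$, distinct points of $Y_j$ are at least $\gamma a^{j+1}/2$ apart. Each set $Y_j$ is $T$-periodic. One period adds $1$ to every label $l_n$. By the Chinese remainder theorem, it therefore permutes the points of $Y_j$ in a single cycle.

Divide the leaders into equal groups, one for each point of $Y_0$. Each group has a fixed profile supported within distance $1$ of its point, and is translated with it. We first fix $a$ large. We then fix $T$ so that the points of every $Y_j$ have speed at most $\min(1,u_{\max})$. Since the groups stay separated, this motion is generated by a smooth field with $|\mathbf u|\le u_{\max}$.

Let $(\rho_i)$ be the periodic solution of Lemma 1, and put $r_j=100a^j$. For a node $i$ of depth $j\ge1$, the balls $B(z,r_j)$ with $z\in Y_j(t)$ are its *cores*. Let $0\le\chi_j\le1$ be a smooth cutoff equal to $1$ on $B_{r_j}$ and supported in $B_{2r_j}$. The *clusters* of $i$ are the densities $\chi_j(\cdot-z)\rho_i$, and $\rho_i^{\rm out}$ is what remains of $\rho_i$. The clusters of $L$ are the leader groups, and $\rho_L^{\rm out}=0$.

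Fix exponents $2>\beta_0>\dots>\beta_h=3/2$. Below, $c_0,C_0$ denote constants independent of $a$ and $T$. Other constants may depend on both.

**Proposition 9 (Amplification).** *There is $M_0$ such that the following hold whenever $M_0\le M\le\log^{(h-1)}\Lambda$.*

*(i) For each node $i$ of depth $j<h$, there is $m_i\ge\exp^{(j)}(cM)$ such that every cluster has mass in $[m_i/2,2m_i]$ at all times, and*
$$|g*\rho_i^{\rm out}(t,x)|\le Cm_i^{1/20}(1+|x|)^{-\beta_j}.$$

*(ii) At all times, the follower mass outside $B_{r_h}$ is at most $C|\Omega|^2/\exp^{(h)}(cM)$.*

*Proof.* Statement (i) is clear for $L$. Take a node $i$ of depth $j\ge1$, and assume (i) at smaller depths. Write $\rho,v,D$ for $\rho_i,v_i,D_i$. Let $m$ be the largest $m_{i'}$ among the parents of depth $j-1$. Then
$$\exp^{(j-1)}(cM)\le m\le2|\Omega|.$$

Let $v^s$ be the part of $v$ generated by the clusters of these parents. Their weighted mass at each $y\in Y_{j-1}$ lies between $c_0m$ and $C_0m$, and is supported in $B(y,2r_{j-1})$. A parent of smaller depth has $m_{i'}\le C\exp^{(j-2)}(CM^{14})\le m^{1/20}$, by (17) and periodicity. Hence
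$$|v^s|\le C_0m\sum_{y\in Y_{j-1}}e^{2r_{j-1}-|x-y|},\qquad|v-v^s|\le m^{1/10}(1+|x|)^{-\beta_{j-1}}. \tag{18}$$
Set
$$R=m^{1/5},\qquad\delta=e^{-8a^j},\qquad\kappa=e^{-5a^j}.$$
For large $a$ we have $\delta\le\kappa/100$. For large $M_0$ we have $R\le\Lambda/10$.

*Step 1: the far field.* For $|x|\ge R/2$, (18) gives $|v|\le2R^{1/2}|x|^{-3/2}$. Let $A(r)$ be the average of $\rho$ over the circle $|x|=r$ and over one period. By periodicity, the net flux through the circle over a period is zero. So $DA'(r)$ equals the average of $\rho\,v\cdot x/r$, and
$$|(\log A)'(r)|\le CR^{1/2}r^{-3/2}\qquad(R\le r\le\Lambda).$$
Thus $A(r)$ is comparable to $\nu:=A(R)$ on this range.

For $|x|\ge R$, Harnack's inequality and periodicity show that all values of $\rho$ on $\mathbb R\times B(x,|x|/4)$ are comparable. A bounded number of such balls links $x$ to every point of the circle of radius $\min(|x|,\Lambda)$. Therefore
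$$c\nu\le\rho(t,x)\le C\nu\qquad(|x|\ge R). \tag{19}$$
Since $\rho$ has mean one, $\nu\le C$.

*Step 2: the region outside the cores.* We claim that
$$e^{-\delta m}\nu\le\int_{B(x,1)}\rho(t)\le e^{\delta m}\nu \tag{20}$$
whenever $x$ is outside the cores at time $t$. We claim the same when $t=0$ and $x=z+a^j(40,0)$ with $z\in Y_j(0)$.

Suppose that $V\ge1$, $|x'-x|\le1$, and $|v|\le V$ on $[t,t+1/V]\times B(x,2)$. For each start $x''\in B(x,1)$, apply (4) with the constant drift $V(x'-x'')$. Use the event that the path stays in $B(x,2)$ and ends in $B(x',1)$. Its $\mathbb Q$-probability is at least $c_0$, so
$$\int_{B(x',1)}\rho(t+1/V)\ge e^{-C_0V}\int_{B(x,1)}\rho(t). \tag{21}$$

By (19) we may assume $|x|\le R+1$. From $x$, move horizontally to the right, passing around each core encountered along its boundary, until leaving $B_{R+1}$. Place points $x_0=x,\dots,x_n$ on this route at unit spacing, so that $n\le CR$. The route stays at distance at least $9a^j$ from $Y_{j-1}(t)$. For a route starting inside a core, this follows from (P4). Put
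$$V_l=m^{1/2}+C_0m\sum_{y\in Y_{j-1}(t)}e^{2r_{j-1}+3-|x_l-y|}.$$
The total time $\sum1/V_l\le Cm^{-3/10}$ is less than $1$, so the points of $Y_{j-1}$ move by less than $1$ meanwhile. Hence (21) applies at each step.

The route consists of a bounded number of segments and circular arcs. So a ball of radius $\sigma$ contains at most $C_0(1+\sigma)$ of the points $x_l$. It follows that
$$C_0\sum_lV_l\le Cm^{7/10}+C_0\,m\,a^je^{200a^{j-1}-9a^j}\le\delta m/2,$$
for $a$ large and then $M_0$ large. Following the route outward from time $t$, and using (19), gives the upper bound in (20). Following it inward, so as to arrive at time $t$, gives the lower bound.

*Step 3: pumping.* Fix a moving point $z(t)\in Y_j(t)$. Consider the rectangle $z(t)+a^jQ_{t/T}$ or $z(t)+a^jQ'_{t/T}$. Let $x$ be a point of it within distance $2$ of a side with outer normal $\mathbf n$, and let $d=\operatorname{dist}(x,Y_{j-1}(t))\le120a^j$.

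Every cluster centered within $d+\gamma a^j$ of $x$ belongs to the pump at $z$. By (P3), its support lies in $\{y:(y-x)\cdot\mathbf n\ge\gamma a^j/2\}$. Leaving aside periodic images, all these clusters push $x$ inward. The nearest one contributes an inward drift of at least $c_0\gamma m\,e^{-d-2r_{j-1}}$.

The other clusters contribute at most $C_0m\,e^{-d-\gamma a^j+2r_{j-1}}$, which is much smaller for large $a$. Periodic images, the field $v-v^s$ and the velocity of the side are all $o(m)$ as $M_0\to\infty$. The inward drift relative to the side is therefore at least $e^{-d-a^j}m$. For the family $Q$, (P4) makes this at least $e^{-4a^j}m$.

Consider the family $Q$. Let $\xi$ be the signed distance from the line carrying a side, negative inside, and let $\lambda=e^{-4a^j}m/(2D)$. Treating $\xi\ge-2$ and $\xi<-2$ separately, we find that in the rectangle
$$(\partial_t+v\cdot\nabla+D\Delta)e^{\lambda\xi}\le-D\lambda^2e^{\lambda\xi}+Cm^2e^{-2\lambda}.$$

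Call a point *deep* if $\xi\le-1$ for all four sides. Start a stage at a deep point, and apply Itô's formula up to the first exit. The probability of exiting through a given side is at most $e^{-\lambda}+Cm^2e^{-2\lambda}$. At the end of the stage,
$$\mathbb E[e^{\lambda\xi};\text{ no exit}]\le e^{-c\lambda^2}+Cm^2e^{-2\lambda}.$$
So the particle ends the stage deep, except with probability $Cm^2e^{-\lambda}$. Enlarging a rectangle preserves deep points. Over a full period, the failure probability is at most $e^{-\kappa m}$.

The same argument applies to $Q'$, with a smaller multiple of $m$ for $\lambda$. It gives a failure probability of at most $1/2$.

Let $\mu$ be the total mass at time $0$ at the deep points of the squares $z+a^jQ_0$, $z\in Y_j(0)$. By periodicity, (P2) and (20),
$$\mu\ge(1-e^{-\kappa m})\mu+\tfrac12e^{-\delta m}\nu,\qquad\text{so}\qquad\mu\ge e^{\kappa m/2}\nu. \tag{22}$$
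By (20) and (22), at all times,
$$\int_{\text{outside the cores}}\rho\le C|\Omega|\,e^{-\kappa m/3}\mu. \tag{23}$$
For $i=F$ the only core is $B_{r_h}$, and $\mu\le|\Omega|$. This proves (ii). From now on let $j<h$.

*Step 4: the cluster masses.* Let $m_i$ be the largest cluster mass at time $0$, so that $m_i\ge c\mu$. Adding the masses inside and outside the cores, (23) gives
$$m_i\ge c\min\{|\Omega|,e^{\kappa m/3}\}.$$
Since $\exp^{(j)}(M)\le\Lambda$, we obtain $m_i\ge\exp^{(j)}(cM)$ after decreasing $c$.

Put $W=me^{\delta m}\nu$. From $\nu\le C$ and $\nu\le Ce^{-\kappa m/2}m_i$, we get
$$W\le Cm\,e^{(\delta-\kappa/40)m}\,m_i^{1/20}\le Cm_i^{1/20}. \tag{24}$$
The mass of a moving cluster changes at the rate
$$\int\rho\,(\partial_t+v\cdot\nabla+D\Delta)\chi_j(x-z(t))\,dx.$$
The integrand vanishes in the cores, so (20) bounds this rate by $CW$.

Follow the heaviest cluster for $\#Y_j$ periods. Its mass changes by at most $Cm_i^{1/20}$. Because the points of $Y_j$ are permuted in a single cycle, it takes the place of every cluster at every phase of the period. So all cluster masses lie in $[m_i/2,2m_i]$.

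*Step 5: the field of the remainder.* Write $\rho^{\rm out}=\zeta\rho$, where $\zeta=1-\sum_z\chi_j(\cdot-z)$. Then
$$(\partial_t-D\Delta)\rho^{\rm out}=-\nabla\cdot(\zeta\rho v+2D\rho\nabla\zeta)+\sigma,\qquad\sigma=\rho\,(\partial_t+v\cdot\nabla+D\Delta)\zeta .$$
The source $\sigma$ is supported in $B_{2r_h}$ and satisfies $\|\sigma(t)\|_1\le CW$. Its integral over $\Omega$ and one period is zero, by periodicity.

Fix a smooth function $\varphi$ of integral one, supported in $B_1$, and put $\Sigma(t,x)=\varphi(x)\int_0^t\!\int_\Omega\sigma$. This function is periodic and bounded by $CW$. The difference $\sigma-\partial_t\Sigma$ has zero spatial integral. Moving its positive part to its negative part along segments writes it as the divergence of a vector measure in $B_{2r_h}$, of total variation at most $CW$. Together with (18) and (20), this gives
$$(\partial_t-D\Delta)(\rho^{\rm out}-\Sigma)=\nabla\cdot J,\qquad|J(t)|\big(B(x,1)\big)\le CW(1+|x|)^{-\beta_{j-1}}.$$

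By periodicity, $\rho^{\rm out}-\Sigma$ equals a constant plus $\int_0^\infty\nabla P_{Ds}*J(t-s)\,ds$. Convolving with $g$ and using (7), we obtain
$$|g*\rho^{\rm out}(t,x)|\le CWe^{-|x|}+CW\int_\Omega\frac{dy}{(1+|x-y|)^{2}(1+|y|)^{\beta_{j-1}}}\le CW\,\frac{\log(2+|x|)}{(1+|x|)^{\beta_{j-1}}}.$$
Since $\beta_j<\beta_{j-1}$, this and (24) complete the induction. ∎

**Theorem 10 (Confinement).** *For each $u_{\max}>0$ there are $C$ and $R_*$, independent of $\Lambda$, with the following property. Let $\Lambda$ be large and*
$$C\log^{(h)}\Lambda\le M\le\log^{(h-1)}\Lambda .$$
*Then the periodic leader motion above has speed at most $u_{\max}$ and stays in $B_{R_*}$. The resulting periodic solution attracts all initial densities of the non-actuated populations, and satisfies*
$$\int_{\Omega\setminus B_{R_*}}\rho_F(t)\le\Lambda^{-1}\qquad\text{for all }t.$$

*Proof.* Take $R_*=r_h$. The leaders stay within $1+60\sum_{n\le h}a^n\le R_*$ of the origin. For large $C$, the lower bound on $M$ gives $\exp^{(h)}(cM)\ge\Lambda^6$. Now apply Proposition 9(ii) and Lemma 1. ∎

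### 6.3 The critical mass

**Corollary 11 (Iterated-logarithm law).** *Assume (A1) and (A2). For every speed limit $u_{\max}\in(0,\infty]$ and all sufficiently large $\Lambda$,*
$$c\,\big(\log^{(h)}\Lambda\big)^{1/14}\le M^*(\Lambda)\le C\log^{(h)}\Lambda .$$
*Below the lower bound, every trajectory has $\mathcal H_F<0$ for all $t\ge C\Lambda^2\log\Lambda$. A trajectory that is safe forever, and along which $\rho_L$ converges weakly, requires $M\ge c\Lambda^2$.*

*Proof.* By (A1), $\mathcal H_F\ge0$ implies
$$\|\rho_F-1\|_1\ge\frac{1-\varepsilon_F}{\Phi}\,|\Omega|.$$
Theorem 6 then gives the lower bound and the statement about $\mathcal H_F$. Proposition 7 gives the last claim.

On the periodic orbit of Theorem 10, (A2) bounds the leader overlap by $\varepsilon_L/2$. It bounds the follower overlap by $\varepsilon_F/2+\Phi/(\Lambda|\Omega|)$, which is less than $\varepsilon_F$ for large $\Lambda$. This orbit is therefore safe for all time. ∎

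**Remark 12 (Consequences for barrier methods).** Below the lower bound, the safe set has no nonempty controlled invariant subset. Any filter whose constraint implies $\mathcal H_F\ge0$ must therefore become infeasible, or cease to have a solution, by time $C\Lambda^2\log\Lambda$. This holds for all orders and gains.

The relative degree does not predict this limit. A chain of length $h$ with an added edge $L\to F$ has graph distance one, yet its critical mass is governed by $\log^{(h)}\Lambda$.

**Remark 13 (Scope).** The bounds identify the number of logarithms, since $\log M^*$ is of exact order $\log^{(h+1)}\Lambda$. They do not identify the power between $1/14$ and $1$. Theorem 10 provides a safe attracting orbit, but it guarantees neither safety during the transient nor a prescribed follower profile. The constants are far from practical values. The construction also uses the fact that (6) has no volume exclusion.

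## 7. Conclusion

For short-range repulsion along a fixed acyclic graph in a large planar domain, we bounded from both sides the leader mass for which perpetual leader and follower safety is possible. Up to a power, this mass is an iterated logarithm of the size of the domain, with one logarithm for each link of the longest path to the followers. The necessary condition covers all controllers. The sufficient condition uses one periodic motion of bounded speed, whereas leaders that come to rest need mass at least proportional to the area.

Open problems include the optimal exponent in Theorem 5, safe transients toward the periodic orbit, graphs with cycles, and populations with volume exclusion.
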